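# Probabilistic Control and Computability of Partially Observed Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control as inference replaces the expected cost of a trajectory by an exponential criterion. We ask what this gains when the state is hidden. For the expected cost, no algorithm can approximate the optimal long-run performance of a finite partially observed system. Our main result is that risk neutrality is the only risk level at which this happens. For every nonzero risk parameter and every finite model, the optimal long-run risk-sensitive cost can be computed to any accuracy, together with a near-optimal finite-memory controller. No ergodicity, positivity or filter stability is assumed. On the risk-seeking side, where control is a maximum likelihood problem, we obtain a polynomial-time approximation scheme for fixed control and observation alphabets. Its dependence on the accuracy is optimal under the Exponential Time Hypothesis. On the risk-averse side no polynomial-time algorithm exists, and computability rests on a new lemma that scales down products of max-plus matrices causally. As a consequence, the long-run Rényi projections of probabilistic control can be computed, whereas the information projection cannot.

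## 1. Introduction

An agent that sees only noisy signals of the state must base its decisions on its whole record of observations. Dynamic programming reduces this record to a belief [1], but over an infinite horizon that does not yield an algorithm. Madani, Hanks and Condon proved that the optimal average cost of a finite partially observed system cannot be approximated to within a fixed constant, however much time is allowed [2]. Near-optimal finite-memory controllers exist [3], but there is no general way to recognise them. Positive results therefore restrict the system, for instance to revealing or posterior-deterministic models [4, 5].

Probabilistic control changes the objective instead. Kárný proposed to match the closed-loop trajectory density to a desired one in relative entropy [6]. Lefebvre extended the proposal to the moment projection and to the Rényi divergences, and showed that risk-seeking control is maximum likelihood estimation in a controlled hidden Markov model [7]; see also [8, 9]. That work asks what advantages these formulations have over conventional optimal control. It also observes that the analogy with estimation breaks down under risk aversion.

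Long-run risk-sensitive control with a hidden state has been studied under positivity or mixing conditions on the transitions [10, 11, 12]. Without observations it becomes a question about matrix products. The risk-seeking value is then a joint spectral radius, which can be approximated [13]. The risk-averse value is a lower spectral radius. That quantity cannot be approximated for matrices with signed entries [14], while its max-plus analogue can, by a theorem of Colcombet and Daviaud [15, 16]. With feedback, exact threshold questions are undecidable for the worst-case mean payoff [17], and also for risk measures applied to the limiting average cost [18]. To our knowledge, it was not known for either sign of the risk parameter whether the risk-sensitive value of a general finite model can be approximated.

This article settles that question. It makes three contributions.

1. We show that the risk-seeking problem has a polynomial-time approximation scheme for fixed alphabets, and we determine the order of its exponent.
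2. We show that the risk-averse problem can be solved to any accuracy on every finite model. This is the main part of the work.
3. We deduce that the Rényi projections of [7] can be solved in the long run and that Kárný's projection cannot. For decentralised teams, only the risk-seeking criterion remains solvable.

All proofs are collected in the appendices.

## 2. Background

Time is discrete and all spaces are finite.

### 2.1. Notation

An underlined symbol, such as $\underline y_t$, denotes a sequence up to time $t$. Logarithms are natural. The length of a word $w$ is $|w|$, and a *factor* of $w$ is a string of consecutive letters of $w$. We write $e_x$ for a unit vector and $\mathbf 1$ for the vector of ones.

### 2.2. Agent and hidden model

A model has $n\ge2$ states $x\in\mathcal X$, $m\ge2$ controls $u\in\mathcal U$ and observations $y\in\mathcal Y$. In state $x$, control $u$ incurs a cost $c(x,u)$. The next state and observation are then drawn with probability $\tau(x',y|x,u)$. The data are rational and otherwise arbitrary. The initial state $x_0$ is known; an initial distribution can be accommodated by adding one state.

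A policy $\pi$ is a sequence of conditional distributions $\pi_t(u_t|\underline u_{t-1},\underline y_t)$. It induces a density $p_\pi$ on trajectories of states, controls and observations. Every policy is a mixture of deterministic ones, since a control can be drawn in advance for every history. A deterministic policy has *finite memory* if it is generated by a finite automaton that reads the observations.

### 2.3. Long-run decision criteria

Let $\underline c_T=\sum_{t<T}c(x_t,u_t)$. With the sign convention of [7], define
$$
J_\sigma[\pi]=\limsup_{T\to\infty}\,-\frac1{\sigma T}\log\mathbb E_{p_\pi}\big[e^{-\sigma\underline c_T}\big],\qquad \Lambda_\sigma=\inf_\pi J_\sigma[\pi].
$$
The criterion is risk seeking for $\sigma>0$ and risk averse for $\sigma<0$. For $\sigma=0$ we put $J_0[\pi]=\limsup_T\mathbb E_{p_\pi}[\underline c_T]/T$.

We use the following result of [2]. Suppose that a probabilistic finite automaton either accepts some word with probability above $2/3$, or accepts every word with probability below $1/3$. It is undecidable which of the two holds.

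Take the letters of the automaton as controls, allow no observations, and add a control that stops it. Charge one unit per step unless it has been stopped in an accepting state. Then $\Lambda_0$ is one minus the supremum of the acceptance probabilities. Hence no algorithm approximates $\Lambda_0$ to within $1/7$.

### 2.4. Information-theoretic projections

Fix a positive rational distribution $\rho$ on $\mathcal U$ as the prior policy. The desired density of [7] on $T$ steps is $p^*=p_\rho e^{-\underline c_T}$. We leave it unnormalised, which shifts each objective by a term independent of the policy. For $\alpha\notin\{0,1\}$ the Rényi objective is
$$
\mathbb D_\alpha[p^*\|p_\pi]=\frac1{\alpha(\alpha-1)}\log\sum (p^*)^\alpha p_\pi^{1-\alpha}.
$$
For $\alpha=0$ the objective is $\mathbb E_{p_\pi}[\log(p_\pi/p^*)]$, which defines the information projection. In both cases, $\mathcal R_\alpha$ denotes the infimum over $\pi$ of the upper limit of the objective divided by $T$. We do not consider the moment projection, $\alpha=1$, whose solution on each horizon is simply a conditional distribution of $p^*$.

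## 3. Long-run control as a growth problem

Our main result is the following.

**Theorem 1.** *There is an algorithm that takes a model and rationals $\sigma\ne0$ and $\varepsilon>0$. It returns a number within $\varepsilon$ of $\Lambda_\sigma$ and a finite-memory policy $\pi$ with $J_\sigma[\pi]\le\Lambda_\sigma+\varepsilon$. Moreover:*

1. *For $\sigma>0$ its running time is $n^{O(\log(m|\mathcal Y|)/(\sigma\varepsilon))}$ times a polynomial in the length of the input.*
2. *For every fixed $\sigma<0$, approximating $\Lambda_\sigma$ to within $1/3$ is EXPTIME-hard, even when $m=|\mathcal Y|=2$.*

The theorem combines Propositions 1, 4 and 5 below. Together with Section 2.3 it gives the following picture for fixed alphabets and accuracy.

| Risk level | Approximation of $\Lambda_\sigma$ |
|---|---|
| $\sigma>0$ | possible in polynomial time |
| $\sigma=0$ | impossible |
| $\sigma<0$ | possible, but not in polynomial time |

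Both signs of $\sigma$ fit one formulation. A *matrix system* is a finite family of nonnegative $n\times n$ matrices $M_{u,y}$ such that no row of $\sum_yM_{u,y}$ is zero. We assume that the zero entries are known and that the other entries can be computed to any precision. Define
$$
Z_T[\pi]=\sum_{\underline u_{T-1},\,\underline y_T}\ \prod_{t<T}\pi_t(u_t|\underline u_{t-1},\underline y_t)\ \ e_{x_0}^\top M_{u_0,y_1}\cdots M_{u_{T-1},y_T}\mathbf 1,
$$
$$
\lambda^+=\sup_\pi\liminf_{T\to\infty}\frac{\log Z_T[\pi]}T,\qquad
\lambda^-=\inf_\pi\limsup_{T\to\infty}\frac{\log Z_T[\pi]}T.
$$
The choice $M_{u,y}(x,x')=\tau(x',y|x,u)e^{-\sigma c(x,u)}$ gives $\Lambda_\sigma=-\lambda^+/\sigma$ for $\sigma>0$ and $\Lambda_\sigma=\lambda^-/|\sigma|$ for $\sigma<0$.

The quantity $Z_T$ is linear under mixtures of policies. The ratio $Z_{T+1}/Z_T$ lies between two positive constants, so the limits may be taken along the multiples of any block length $L$.

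A *block policy* $\gamma$ is a deterministic policy for $L$ steps that uses only the observations of those steps. For $\mathbf y\in\mathcal Y^L$, let $M_{\gamma,\mathbf y}$ be the product of the $L$ matrices that occur when $\gamma$ is played and $\mathbf y$ is observed.

## 4. Risk-seeking control

Consider the maximum likelihood problem of [7] on a single block, with the final state treated as one more piece of evidence:
$$
G_L(x,x')=\max_\gamma\sum_{\mathbf y}M_{\gamma,\mathbf y}(x,x').
$$
Regard the positive entries of $G_L$ as the edges of a graph, with weights $\log G_L$. Let $g_L$ be the largest mean weight of a cycle reachable from $x_0$.

**Proposition 1.** *For every matrix system and every $L\ge1$,*
$$
\frac{g_L}L\le\lambda^+\le\frac{g_L+\log n}L.
$$
*A growth rate of at least $g_L/L$ is achieved by an eventually periodic sequence of block policies. This proves Theorem 1 for $\sigma>0$, with the stated running time.*

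Appendix A contains the proof. The agent may act as if it knew the state at the start of each block, because such a guess costs at most a factor $n$ in likelihood. Without observations, the running time has the same form as that of Blondel and Nesterov for the joint spectral radius [13].

The order of the exponent cannot be improved when $|\mathcal Y|$ is at most polynomial in $m$.

**Proposition 2.** *Assume the Exponential Time Hypothesis. There is a constant $\kappa>0$ with the following property. Fix $m\ge2$ and positive rationals $\sigma,\varepsilon$ with $\sigma\varepsilon\le\kappa$. Then no algorithm approximates $\Lambda_\sigma$ to within $\varepsilon$ in time $O(n^{\kappa\log m/(\sigma\varepsilon)})$, even when $|\mathcal Y|=1$.*

Appendix B contains the proof.

**Example 1.** A fair bit is shown to the agent once. From then on the agent pays one unit whenever its control differs from the bit. Clearly $\Lambda_\sigma=0$ for all $\sigma$. A policy that ignores the bit and always plays $0$ has $J_\sigma=0$ for $\sigma>0$, $J_0=1/2$, and $J_\sigma=1$ for $\sigma<0$. Thus the risk-seeking criterion forgives a wrong guess, and the argument of this section cannot be transferred to the risk-averse side.

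## 5. Risk-averse control

Under risk aversion, a state of tiny conditional probability may dominate the criterion much later. It cannot be dropped from the belief. The agent may also benefit from making such probabilities extremely small over long periods. We must therefore show that nothing essentially new happens beyond some computable time scale. We do so in logarithmic coordinates.

### 5.1. Max-plus matrices

A max-plus matrix has entries in $\mathbb R\cup\{-\infty\}$, with product
$$
(AB)(x,x'')=\max_{x'}\big(A(x,x')+B(x',x'')\big).
$$
Its *support* $[A]$ is the Boolean matrix that marks its finite entries. For $t\ge0$, the matrix $tA$ is obtained by multiplying the finite entries by $t$, so that $t(AB)=(tA)(tB)$.

If $[A]=[B]$, let $d(A,B)$ be the largest absolute difference between corresponding finite entries. Otherwise put $d(A,B)=\infty$. Then
$$
d(AB,A'B')\le d(A,A')+d(B,B').\tag{1}
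$$

Let $\Sigma$ be a finite alphabet in which each letter $a$ carries an $n\times n$ matrix $A_a$ with finite entries in $[0,1]$. For a word $w$, let $A_w$ be the product of its matrices. The finite entries of $A_w$ lie in $[0,|w|]$.

### 5.2. Causal change of time scale

A *rewinder* is a map $s$ from words to words that fixes the empty word and for which $s(wa)$ is always a prefix of $s(w)a$. We think of $s(w)$ as a stack. Each new letter is pushed, after which any number of letters may be popped.

**Lemma 1.** *From $n$, $|\Sigma|$ and $\varepsilon>0$ one can compute an integer $K\ge1$ with the following property. For every real $\mu\ge1$ there is a rewinder $s$ such that, for all words $w$,*
$$
d(A_w,\mu A_{s(w)})\le\varepsilon|w|+K\mu,\qquad \big||w|-\mu|s(w)|\big|\le\varepsilon|w|+K\mu.\tag{2}
$$

Appendix C contains the proof. The stack is a copy of the input at scale $1/\mu$, and $K$ does not depend on $\mu$.

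**Remark 1.** Colcombet and Daviaud [15] approximate normalised products for words that are given in full, using Simon's factorisation forests [19]. Feedback requires more. The word is revealed one letter at a time, and deleting an inner factor of a play generally destroys its consistency with a strategy. Deleting a suffix does not. Erasing a cycle from a remembered play goes back to Ehrenfeucht and Mycielski [20], and our induction uses Colcombet's causal version of the factorisation theorem [21].

### 5.3. A finite game

Partition $\Sigma$ into nonempty sets $\Sigma_\gamma$. In each round the agent chooses $\gamma$, and an opponent then chooses a letter of $\Sigma_\gamma$. Assume that the finite entries are rational and that, for every $\gamma$ and $x$, some letter of $\Sigma_\gamma$ has a finite entry in row $x$. The cost of a play $w$ is
$$
f(w)=\max_xA_w(x_0,x).
$$

Fix $0<\varepsilon<1$ and take $K$ from Lemma 1. Put $r=1+\lceil1/\varepsilon\rceil$ and $k_i=\lceil3K/\varepsilon\rceil r^i$ for $0\le i\le2^n$. Consider the game of $k_{2^n}$ rounds in which the agent pays
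$$
\max_{0\le i\le2^n}\ f(\text{the first }k_i\text{ letters})/k_i .
$$
Its value $v$ is computed by backward induction. It lies in $[0,1]$, since the opponent can always keep $f$ finite.

**Proposition 3.** *In the game with infinitely many rounds:*

1. *The agent has a finite-memory strategy, which can be constructed, under which every finite play satisfies $f(w)\le(v+\varepsilon)|w|+k_{2^n}$.*
2. *For every $\mu\ge1$, the opponent has a strategy under which every infinite play has a prefix $w$ with $|w|\ge\mu$ and $f(w)\ge(v-4\varepsilon)|w|$.*

Appendix D contains the proof.

### 5.4. Return to the control problem

The quantity $Z_T$ sums over observations, whereas the game maximises over them. A block has exponentially many observation sequences in $L$, but their matrices have only polynomially many rounded logarithms. We let the opponent choose one of these classes and credit it with the size of the class. The resulting error per step tends to zero with $L$.

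**Proposition 4.** *For every matrix system, $\lambda^-$ can be computed to any accuracy, together with a finite-memory policy that achieves it to that accuracy.*

Appendix E contains the proof. Appendix F proves the following counterpart.

**Proposition 5.** *For every fixed $\sigma<0$, it is EXPTIME-hard to distinguish $\Lambda_\sigma=0$ from $\Lambda_\sigma=1$, even when $m=|\mathcal Y|=2$.*

**Remark 2.** For $\sigma>0$, Jensen's inequality gives $\Lambda_\sigma\le\Lambda_0\le\Lambda_{-\sigma}$. Both bounds are computable by Theorem 1. Decreasing $\sigma$ until they are close gives a single algorithm that approximates $\Lambda_0$ on every model for which $\sigma\mapsto\Lambda_\sigma$ is continuous at zero. The obstruction in [2] therefore comes from models whose value jumps at risk neutrality.

## 6. Probabilistic control revisited

### 6.1. The choice of proximity measure

In [7] the information projection and the Rényi projections obey very similar recursions. With a hidden state they differ in whether they can be solved at all.

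**Proposition 6.** *For every rational $\alpha\notin\{0,1\}$, the value $\mathcal R_\alpha$ can be computed to any accuracy on every model. So can a near-optimal probabilistic policy, generated by a finite automaton that reads controls and observations. No algorithm approximates $\mathcal R_0$ to within $1$ on every model.*

Appendix G contains the proof.

### 6.2. Decentralised teams

Suppose that $u$ and $y$ have one component for each of several agents, and that each agent sees only its own components. Let $\Lambda_\sigma^{\rm team}$ be the infimum of $J_\sigma$ over such policies.

**Proposition 7.** *For a fixed rational $\sigma$, there is an algorithm that approximates $\Lambda^{\rm team}_\sigma$ to any accuracy on every model if and only if $\sigma>0$.*

Appendix H contains the proof. For teams, the solvable risk levels are exactly those at which [7] identifies control with maximum likelihood estimation.

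## 7. Conclusion

The exponential criterion underlying control as inference has a definite advantage over the expected cost. At every nonzero risk level it makes long-run control of an arbitrary finite hidden system solvable to any accuracy. The Rényi formulations of probabilistic control inherit this property, and the information projection does not.

For risk-seeking control we have also determined the order of the running time, under the Exponential Time Hypothesis. For risk-averse control we have not. Our bound on the constant in Lemma 1 is a tower of exponentials whose height grows with $n$, while the lower bound is EXPTIME-hardness. The risk-averse algorithm therefore establishes solvability but is not practical, and the true complexity remains open.

## References

[1] K. J. Åström, Optimal control of Markov processes with incomplete state information, J. Math. Anal. Appl. 10 (1965).

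[2] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003).

[3] K. Chatterjee, R. Saona, B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, Math. Oper. Res. 47 (2022).

[4] A. Asadi, K. Chatterjee, D. Lurie, The complexity of approximating the value in revealing POMDPs with long-run average objectives, arXiv:2609.01099.

[5] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, P. Vandenhove, Approximating the reachability value of posterior-deterministic POMDPs, arXiv:2602.07473.

[6] M. Kárný, Towards fully probabilistic control design, Automatica 32 (1996).

[7] T. Lefebvre, Probabilistic control and majorisation of optimal control, Systems & Control Letters 190 (2024) 105837; arXiv:2205.03279.

[8] K. Ito, K. Kashima, Risk-sensitive control as inference with Rényi divergence, NeurIPS (2024).

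[9] A. Bhole, M. M. Filabadi, G. Crevecoeur, T. Lefebvre, Unifying entropy regularization in optimal control, arXiv:2512.06109.

[10] W. H. Fleming, D. Hernández-Hernández, Risk-sensitive control of finite state machines on an infinite horizon II, SIAM J. Control Optim. 37 (1999).

[11] G. B. Di Masi, Ł. Stettner, Risk sensitive control of discrete time partially observed Markov processes with infinite horizon, Stochastics and Stochastics Reports 67 (1999).

[12] R. Cavazos-Cadena, D. Hernández-Hernández, Successive approximations in partially observable controlled Markov chains with risk-sensitive average criterion, Stochastics 77 (2005).

[13] V. D. Blondel, Yu. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM J. Matrix Anal. Appl. 27 (2005).

[14] J. N. Tsitsiklis, V. D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate, Math. Control Signals Systems 10 (1997).

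[15] T. Colcombet, L. Daviaud, Approximate comparison of functions computed by distance automata, Theory Comput. Syst. 58 (2016).

[16] L. Daviaud, P. Guillon, G. Merlet, Comparison of max-plus automata and joint spectral radius of tropical matrices, MFCS (2017).

[17] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk, Energy and mean-payoff games with imperfect information, CSL (2010).

[18] D. Latha, D. Reji, Đ. Žikelić, S. Krishna, Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games, arXiv:2610.26568.

[19] I. Simon, Factorization forests of finite height, Theoret. Comput. Sci. 72 (1990).

[20] A. Ehrenfeucht, J. Mycielski, Positional strategies for mean payoff games, Int. J. Game Theory 8 (1979).

[21] T. Colcombet, A combinatorial theorem for trees, ICALP (2007).

[22] R. M. Karp, A characterization of the minimum cycle mean in a digraph, Discrete Math. 23 (1978).

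[23] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001).

[24] T. J. Schaefer, The complexity of satisfiability problems, STOC (1978).

[25] K. Chatterjee, L. Doyen, T. A. Henzinger, Qualitative analysis of partially-observable Markov decision processes, MFCS (2010).

[26] A. Pnueli, R. Rosner, Distributed reactive systems are hard to synthesize, FOCS (1990).

[27] R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).

## Appendix A. Proof of Proposition 1

Every row of $G_L$ has a positive entry, so a reachable cycle exists.

Let $\pi$ be deterministic. Expand $Z_{kL}[\pi]$ as a sum over the states $z_1,\dots,z_k$ at the ends of the blocks, with $z_0=x_0$. Fix these states and sum over the observations of the last block. After any given history, $\pi$ acts on that block as some block policy, so this sum is at most $G_L(z_{k-1},z_k)$. Continuing backwards gives
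$$
Z_{kL}[\pi]\le\sum_{z_1,\dots,z_k}\prod_{i=1}^kG_L(z_{i-1},z_i).
$$
A walk decomposes into cycles and fewer than $n$ further edges. The right side is therefore at most $Cn^ke^{kg_L}$, with $C$ independent of $k$ and $\pi$. The bound extends to mixtures, which proves the upper estimate.

For the lower estimate, take a walk $z_0,z_1,\dots$ that enters an optimal cycle and stays on it. In block $i$, play a maximiser for $G_L(z_{i-1},z_i)$. The term of $Z_{kL}$ belonging to this walk is $\prod_iG_L(z_{i-1},z_i)$, which grows at rate $g_L$ per block. The policy has finite memory.

To compute $G_L(x,x')$, define on row vectors $b$
$$
W_L(b)=b(x'),\qquad W_t(b)=\max_u\sum_yW_{t+1}(bM_{u,y}).
$$
Then $G_L(x,x')=W_0(e_x^\top)$, and the recursion tree has $(m|\mathcal Y|)^L$ leaves. Only sums, products and maxima of nonnegative numbers occur. Floating-point arithmetic with polynomially many digits thus gives the required relative accuracy. An optimal cycle is found in polynomial time [22].

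With $L=\lceil2\log n/(\sigma\varepsilon)\rceil$, the gap in $\Lambda_\sigma$ is at most $\varepsilon/2$, which leaves $\varepsilon/2$ for rounding. This gives the stated running time. ∎

## Appendix B. Proof of Proposition 2

The sparsification lemma [23] and Schaefer's linear-size reduction [24] give the following consequence of the hypothesis. For some $\kappa_0>0$, exactly-one-in-three satisfiability with $N$ variables and at most $N$ clauses cannot be decided in time $O(2^{\kappa_0N})$.

Write clause $j$ as an equation $a_j\cdot z=b_j$ in $z\in\{0,1\}^N$. Its residual lies in $\{-1,0,1,2\}$. For a prime $q\ge5$, define over $\mathbb F_q$
$$
P_z(\xi)=\sum_j(a_j\cdot z-b_j)\,\xi^{j-1}.
$$
This polynomial is zero if $z$ is a solution. Otherwise it has fewer than $N$ roots. For fixed $\xi$ it is affine in $z$.

Build a model without observations that runs in periods of $B=\lceil N/\lfloor\log_2m\rfloor\rceil+2$ steps.

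- The first step draws a hidden uniform $\xi\in\mathbb F_q$.
- The following controls spell out $z$, at $\lfloor\log_2m\rfloor$ bits per step, while the state accumulates $P_z(\xi)$.
- The last step costs $\lceil(\log q)/\sigma\rceil$ if $P_z(\xi)\ne0$. All other costs are zero.

The model has $n=O(q^2B)$ states. If a solution exists, then $\Lambda_\sigma=0$. Otherwise each period multiplies $Z$ by at most $(N-1)/q+1/q=N/q$.

Choose the least prime $q\ge\max\{5,N^2,e^{6\sigma\varepsilon B}\}$. In the unsatisfiable case,
$$
\Lambda_\sigma\ge\frac{\log q}{2\sigma B}\ge3\varepsilon,
$$
so an $\varepsilon$-approximation decides the instance.

For fixed $m,\sigma,\varepsilon$ and large $N$, we have $\log n=O(\sigma\varepsilon N/\log m)$ with an absolute constant. Constructing the model and running the supposed algorithm would therefore take time $2^{O(\kappa N)}$. This is impossible for small $\kappa$. ∎

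## Appendix C. Proof of Lemma 1

Adjoin an isolated state on which every letter has a loop of weight $1$, and let $n$ now include this state. Then $|w|$ is an entry of $A_w$, so the second inequality in (2) follows from the first. Write $[w]$ for $[A_w]$.

Call a prefix-closed language *compressible* if, for every $\varepsilon$, a constant $K$ can be computed such that rewinders satisfying (2) exist on that language for all $\mu\ge1$. We repeatedly run a rewinder *on top of the stack*. This means that it starts afresh and never pops what was there before. By (1), the errors of successive pieces add.

### C.1. Causal labels

We give each letter of a word a label in $\{1,\dots,2^{n^2}\}$ that depends only on the prefix ending at that letter. The labelling, which is that of [21], has the following property.

**(R)** Let $w$ be a factor with no label above $h$. Let $\varphi,\varphi'$ be nonempty factors of $w$, each of which starts just after a letter of $w$ labelled $h$ and ends with a letter labelled $h$. Then $[\varphi][\varphi']=[\varphi]$.

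Let $\mathbb B$ be the monoid of Boolean matrices, and write $p\preceq p'$ if $p\in\mathbb Bp'\mathbb B$. Two elements are equivalent if each is below the other. We use a standard fact about finite monoids: if $p$ and $p'$ are equivalent and $p\in\mathbb Bp'$, then $p'\in\mathbb Bp$.

For every upward closed set $P\subseteq\mathbb B$, we label the words with support in $P$ using $|P|$ labels. The construction is by induction on $|P|$, and the empty set is trivial. Let $J$ be a minimal equivalence class in $P$, and put $P'=P\setminus J$.

Cut the word from the left into shortest nonempty pieces with support in $J$, leaving a remainder. The nonempty proper prefixes of a piece, and the nonempty prefixes of the remainder, have support in $P'$. Label them by the induction hypothesis. Any concatenation of consecutive whole pieces has support in $J$, by minimality. Label the last letter of each piece by $|P'|$ plus the index in $J$ of the support of the entire word up to that letter.

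If $h\le|P'|$, the factor $w$ contains no end of a piece, and (R) follows by induction. If $h>|P'|$, the label $h$ names some $p\in J$. We have $p[\varphi]=p[\varphi']=p$ and $[\varphi]\in J$. Thus $[\varphi]=bp$ for some $b\in\mathbb B$, and
$$
[\varphi][\varphi']=bp[\varphi']=bp=[\varphi].
$$
Taking $P=\mathbb B$ completes the labelling.

Let $\mathcal L_h$ be the set of labelled factors with no label above $h$. The language $\mathcal L_0$ contains only the empty word and is compressible. Since the labels are causal, it suffices to show that $\mathcal L_h$ is compressible whenever $\mathcal L_{h-1}$ is.

First let $\mathcal L_{h,r}$ consist of the words of $\mathcal L_h$ with at most $r$ letters labelled $h$. Keep these letters, and treat each stretch between them by the rewinder for $\mathcal L_{h-1}$ on top of the stack. The error is at most $\varepsilon|w|+((r+1)K+r)\mu$. Hence $\mathcal L_{h,r}$ is compressible.

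### C.2. Small relative error at every length

For a compressible language $\mathcal L$, let $\mathcal L^\sharp$ be the set of words $g$ such that, for every $\ell\ge1$, the letters in positions $\ell+1,\dots,\min\{2\ell,|g|\}$ form a word of $\mathcal L$.

**Claim.** *For $0<\delta<1$ one can compute $K_1$ with the following property. For every $\mu\ge1$ there are a rewinder $s$ on $\mathcal L^\sharp$ and rates $\nu(g)\in[1,\mu]$ such that*
$$
d(A_g,\nu(g)A_{s(g)})\le\delta|g|,\qquad\text{and}\qquad\nu(g)=\mu\ \text{ or }\ |s(g)|\le K_1.\tag{3}
$$

Put $\eta=\delta/8$, and let $K_0\ge1$ be the constant of $\mathcal L$ for accuracy $\eta$. Put $\ell_0=\lceil K_0/\eta\rceil$ and $\ell_j=2^j\ell_0$. A family of matrices with finite entries in $[0,2]$ and pairwise distances above $\eta$ has at most $D=\lceil2+2/\eta\rceil^{n^2}$ members.

*Construction.* Copy the first $\ell_0$ letters, with $\nu=1$. Treat the letters $\ell_j+1,\dots,\ell_{j+1}$ by the rewinder of $\mathcal L$ at the current rate $\nu$, on top of the stack.

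Checkpoint $j$ is the moment at which $\ell_j$ letters have been processed. The *shape* of the stack $s$ at that moment is $(\nu/\ell_j)A_s$. At checkpoint $0$, record the stack and its shape as mark $0$. At checkpoint $j\ge1$, do one of the following.

- **(a)** If $2^D\nu\le\mu$ and the shape is within $\eta$ of that of some mark $i$, pop back to that mark, forget the later marks, and set $\nu=2^{j-i}$.
- **(b)** If $2^D\nu\le\mu$ and there is no such mark, record the stack and its shape as the next mark.
- **(c)** If $2^D\nu>\mu$, replace $\nu$ by $\min\{(1+\eta)\nu,\mu\}$.

Until (c) is first used, the rate after checkpoint $j$ is $2^{j-i}$, where $i$ is the last mark. Mark $i$ therefore has shape $A_s/(2^i\ell_0)$, where $s$ is the recorded stack, and rule (a) restores exactly this shape. In all cases $\nu\le2^j$ after checkpoint $j$.

*The error.* We show by induction that $d(A_g,\nu A_s)\le6\eta\ell_j$ after checkpoint $j$. The error is zero for $j=0$.

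Up to the next checkpoint, the error increases by at most $\eta\ell_j+K_0\nu\le2\eta\ell_j$. It is therefore at most $8\eta\ell_j\le\delta|g|$. The adjoined entry then gives $\nu|s|\le2|g|$, so all shapes have finite entries in $[0,2]$.

At checkpoint $j+1$, rule (a) adds at most $\eta\ell_{j+1}$ to the error, and rule (c) adds at most $\eta\nu|s|\le2\eta\ell_{j+1}$. The total is at most $8\eta\ell_j+2\eta\ell_{j+1}=6\eta\ell_{j+1}$. This proves the first part of (3).

*The rate and the length.* The marks have pairwise distances above $\eta$, so there are at most $D$ of them. Rule (a) thus multiplies $\nu$ by a factor between $2$ and $2^D$. It follows that $\nu$ never decreases and never exceeds $\mu$. Once (c) applies, it applies at every later checkpoint.

Before the first use of (c), we have $|g|/\nu\le2^D\ell_0$. Afterwards this ratio at most doubles from one checkpoint to the next. Since $(1+\eta)^{1/\eta}\ge2$, the rate equals $\mu$ after $\lceil D/\eta\rceil$ uses of (c). So whenever $\nu<\mu$,
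$$
|s|\le2|g|/\nu\le2^{1+D+\lceil D/\eta\rceil}\ell_0=:K_1.
$$
This proves the claim. Note that (3) also implies
$$
d(A_g,\mu A_{s(g)})\le\delta|g|+K_1\mu.\tag{4}
$$

### C.3. Thinning a sequence of groups

Assume $\varepsilon<1$ and put $\delta=\varepsilon/5$. Cut $w\in\mathcal L_h$ into *segments* after each letter labelled $h$, and call the first segment $g_0$. Collect the following segments into *groups* $g_1,g_2,\dots$. A group closes with the first complete segment whose length is at most $\delta$ times the length of the group, that segment included.

Within a group, the end positions of successive non-closing segments grow by factors above $1/(1-\delta)\ge e^\delta$. Positions $\ell+1,\dots,2\ell$ of a group therefore contain at most $r=\lceil1/\delta\rceil+2$ letters labelled $h$. Hence $g_0$ and every group, closed or not, belong to $(\mathcal L_{h,r})^\sharp$.

*Construction.* Treat $g_0$ and each group by the rewinder of the claim, on top of the stack. Let $s_i$ and $\nu_i$ be the resulting word and rate for $g_i$. Always keep $s_0$ and $s_1$. When a group $g_i$ with $i\ge2$ closes, proceed as follows.

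- If $\nu_i=\mu$, keep $s_i$.
- Otherwise $|s_i|\le K_1$. Add $\nu_i/\mu$ to a counter attached to the word $s_i$, initially zero. If the counter is now at least $1$, subtract $1$ and keep $s_i$. If not, pop all of $s_i$.

This defines a rewinder. Put $t_i=\mu$ if $s_i$ is kept, and $t_i=0$ otherwise.

Let $K_2$ be $K_1$ times one plus the number of words of length at most $K_1$. Every counter stays in $[0,1)$. Consequently, for every interval $I$ of indices of closed groups, and every function $\psi$ of the word with $|\psi(s_i)|\le|s_i|$,
$$
\Big|\sum_{i\in I}(t_i-\nu_i)\psi(s_i)\Big|\le K_2\mu.\tag{5}
$$

The segment $g_0$ and the unfinished last group are covered by (4). It remains to compare, for the closed groups $g_1,\dots,g_k$ with $k\ge1$, the matrices
$$
X=A_{g_1}\cdots A_{g_k}\qquad\text{and}\qquad X'=\prod_{1\le i\le k:\ t_i=\mu}\mu A_{s_i}.
$$

*Inserting an idempotent.* Put $e=[g_1]$, and let $E$ be the matrix with support $e$ and all finite entries zero. By (R), $e^2=e$, so $EE=E$. Also $[\varphi]e=[\varphi]$ and $e[\varphi]=e$ for every closed group $\varphi$ and every segment $\varphi$ of such a group.

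Let $\beta$ be the closing segment of $g_i$. The matrices $A_\beta$ and $A_\beta E$ have the same support and finite entries in $[0,|\beta|]$. By (1),
$$
d(A_{g_i},A_{g_i}E)\le|\beta|\le\delta|g_i|.
$$
Combining this with (3) gives
$$
d\big(A_{g_i},(\nu_iA_{s_i})E\big)\le2\delta|g_i|,\qquad \nu_i\,d(A_{s_i},A_{s_i}E)\le3\delta|g_i|.\tag{6}
$$

Put $B_i=EA_{s_i}E$. Its support is $e$, so $0B_i=E$. Define
$$
Y=(\nu_1A_{s_1})E\prod_{i=2}^k\nu_iB_i,\qquad Y'=(\mu A_{s_1})E\prod_{i=2}^kt_iB_i .
$$
Since $EE=E$, the matrix $Y$ is the product of all the $(\nu_iA_{s_i})E$. Likewise, $Y'$ is the product of the $(\mu A_{s_i})E$ over the kept indices.

Write $\ell=|g_1\cdots g_k|$. By (1) and (6), and by (5) with $\psi(s)=d(A_s,A_sE)$,
$$
d(X,Y)\le2\delta\ell,\qquad d(X',Y')\le\sum_{i=1}^kt_i\,d(A_{s_i},A_{s_i}E)\le3\delta\ell+K_2\mu.\tag{7}
$$

*Comparing paths.* The relation $e$ is transitive. Call states $x,x'$ *linked* if $e(x,x')=e(x',x)=1$. Since $B_i=EB_iE$, we have $B_i(x,x')\ge B_i(z,z')$ whenever $e(x,z)=e(z',x')=1$. It follows that $B_i$ is constant on $C\times C$ for each class $C$ of mutually linked states.

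The entries of $\prod_{i\ge2}\nu_iB_i$ and of $\prod_{i\ge2}t_iB_i$ are maxima over the same paths in the relation $e$. A path that steps from $x$ to a state not linked to $x$ never returns to $x$, by transitivity. It therefore makes at most $n$ such steps.

The remaining steps form at most $n+1$ intervals. On each of them the path stays in one class, and step $i$ has unscaled weight $B_i(x,x)$ for a fixed state $x$. Apply (5) to each interval and to each exceptional step, taking for $\psi(s)$ the relevant entry of $EA_sE$. The two weights of the path differ by at most $(2n+1)K_2\mu$.

Since also $d(\nu_1A_{s_1},\mu A_{s_1})\le K_1\mu$, we obtain
$$
d(Y,Y')\le(2n+2)K_2\mu.\tag{8}
$$
Adding (7), (8) and the two uses of (4) gives
$$
d(A_w,\mu A_{s(w)})\le5\delta|w|+(2n+5)K_2\mu .
$$
Thus $\mathcal L_h$ is compressible. Every constant is computable from $n$, $|\Sigma|$ and $\varepsilon$, and none depends on $\mu$. ∎

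## Appendix D. Proof of Proposition 3

*Part 1.* The agent keeps a stack $s$, plays its optimal strategy for the finite game as if $s$ were the history, and pushes each new letter. Let $S(s)$ be the set of states $x$ for which $A_s(x_0,x)$ is finite.

Suppose the stack reaches a length $k_j$ and $S(s)=S(s')$, where $s'$ is its prefix of length $k_i$ for some $i<j$. The agent then pops back to $s'$. There are $2^n$ subsets and $2^n+1$ of these lengths, so a pop occurs at the latest at length $k_{2^n}$. The strategy is therefore well defined and has finite memory.

We claim that, entrywise,
$$
A_w(x_0,\cdot)\le A_s(x_0,\cdot)+(v+\varepsilon)(|w|-|s|).
$$
Pushing a letter preserves this inequality, because max-plus multiplication is monotone and commutes with adding constants.

At a pop, the rows $A_s(x_0,\cdot)$ and $A_{s'}(x_0,\cdot)$ have the same support. The finite entries of the first are at most $vk_j$, since $s$ follows an optimal strategy. Those of the second are nonnegative. Moreover,
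$$
vk_j\le\frac{vr}{r-1}(k_j-k_i)\le(v+\varepsilon)(k_j-k_i).
$$
So the pop also preserves the inequality. Part 1 follows because $f(s)\le k_{2^n}$.

*Part 2.* The opponent runs the rewinder of Lemma 1 at rate $\mu$. It answers each choice $\gamma$ as its optimal strategy for the finite game would after the history $s(w)$. The stack is then always a play consistent with that strategy. Once the stack has reached length $k_{2^n}$, the opponent may play arbitrarily.

By (2), $|s(w)|\ge(1-\varepsilon)|w|/\mu-K$, so the stack does reach that length. It then has a prefix $s$ with $|s|\ge k_0$ and $f(s)\ge v|s|$. The stack grows by at most one letter at a time, so this prefix was the whole stack at some moment. Let $w$ be the real play at that moment.

By (2),
$$
(1+\varepsilon)|w|\ge\mu(k_0-K)\ge2K\mu/\varepsilon .
$$
Hence $|w|\ge K\mu/\varepsilon\ge\mu$, and the error $\Delta=\varepsilon|w|+K\mu$ is at most $2\varepsilon|w|$. Using both parts of (2),
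$$
f(w)\ge\mu f(s)-\Delta\ge v\mu|s|-\Delta\ge v|w|-2\Delta\ge(v-4\varepsilon)|w|.\qquad∎
$$

## Appendix E. Proof of Proposition 4

Choose an integer $b\ge1$ such that all positive entries of the $M_{u,y}$ are at least $e^{-b}$, and all row sums of $\sum_yM_{u,y}$ are at most $e^b$. Fix $L\ge1$ and $0<\varepsilon<1$.

*The game.* For each block policy $\gamma$ and each $\mathbf y$, compute a max-plus matrix $\Theta$ with integer finite entries such that, entrywise,
$$
\Theta\le\log M_{\gamma,\mathbf y}\le\Theta+2,
$$
where $\log0=-\infty$. The finite entries lie in $[-bL-2,bL]$, so at most $N_L=(2bL+4)^{n^2}$ matrices occur.

Let $\mathcal Y_{\gamma,\Theta}$ be the class of sequences $\mathbf y$ assigned to $\Theta$ under $\gamma$. For each nonempty class, put a letter $a=(\gamma,\Theta)$ in $\Sigma_\gamma$, with matrix
$$
\widetilde A_a=\Theta+\lfloor\log|\mathcal Y_{\gamma,\Theta}|\rfloor .
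$$
Then, entrywise and for every $\mathbf y$ in the class,
$$
e^{\widetilde A_a}\le|\mathcal Y_{\gamma,\Theta}|\,M_{\gamma,\mathbf y}\le e^{\widetilde A_a+3}.\tag{9}
$$
Averaging the left inequality over the class shows that $\widetilde A_a\le bL$. The finite entries of $\widetilde A_a$ therefore lie in $[-3bL,3bL]$.

The matrices $A_a=(\widetilde A_a+3bL)/(6bL)$ satisfy the assumptions of Section 5.3. The condition on rows holds because $\sum_{\mathbf y}M_{\gamma,\mathbf y}$ has no zero row. Compute $v$, and put $\lambda=6bv-3b$ and
$$
F(w)=\max_x\widetilde A_w(x_0,x)=6bLf(w)-3bL|w|.
$$

*Upper bound.* Let $\pi$ follow the strategy of Proposition 3(1), reading the class of each observed block as the opponent's letter. This policy has finite memory. At most $N_L^k$ words of length $k$ can occur. By (9), the observation sequences belonging to a word $w$ contribute at most $n^ke^{3k+F(w)}$ to $Z_{kL}[\pi]$. Therefore
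$$
\lambda^-\le\limsup_T\frac{\log Z_T[\pi]}T\le\lambda+6b\varepsilon+\frac{3+\log(nN_L)}L.\tag{10}
$$

*Lower bound.* Let $\pi$ be any deterministic policy. It may depend on the observations themselves and not only on their classes. Fix $\mu\ge1$ and take the opponent's strategy from Proposition 3(2).

Define a probability law $Q$ on observation sequences, one block at a time. The past observations determine the block policy $\gamma$ that $\pi$ plays next. The opponent chooses a letter $(\gamma,\Theta)$, and the next block of observations is drawn uniformly from $\mathcal Y_{\gamma,\Theta}$.

Let $w_k$ be the first $k$ letters. In $Z_{kL}[\pi]$, retain only the sequences of positive $Q$-probability. The probability of such a sequence is the reciprocal of the product of its class sizes. Hence (9) gives
$$
Z_{kL}[\pi]\ge\mathbb E_Q\big[e^{F(w_k)}\big].
$$
Put $\lambda'=\lambda-24b\varepsilon$. Every play has some $k\ge\mu$ with $F(w_k)\ge\lambda'kL$. Thus
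$$
\sum_{k\ge\mu}e^{-\lambda'kL}Z_{kL}[\pi]\ge1 .
$$
By linearity this holds for every policy, and it holds for every $\mu$. The series therefore diverges, which forces $\limsup_k(\log Z_{kL}[\pi])/(kL)\ge\lambda'$. We conclude that
$$
\lambda^-\ge\lambda-24b\varepsilon.\tag{11}
$$

Since $(\log N_L)/L\to0$, explicit choices of $L$ and $\varepsilon$ make the gap between (10) and (11) as small as desired. ∎

## Appendix F. Proof of Proposition 5

It is EXPTIME-complete to decide whether a finite partially observed system has a policy that avoids a given set of states forever with probability one [25]. Make these states absorbing, give them cost $1$, and give all other states cost $0$.

If such a policy exists, then $\Lambda_\sigma=0$. Otherwise every policy enters the set by some time $t$ with some probability $p>0$. Then $Z_T\ge pe^{|\sigma|(T-t)}$ for $T\ge t$, so $\Lambda_\sigma=1$.

To obtain binary alphabets, enter each control and emit each observation one bit at a time, with unused codes standing for a fixed control. This enlarges the model polynomially and preserves the answer. ∎

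## Appendix G. Proof of Proposition 6

Let $\alpha\notin\{0,1\}$ and $\delta>0$. For a large integer $q$, round every distribution $p$ on $\mathcal U$ to a distribution $a$ as follows.

- If $\alpha>0$, take $a(u)\propto\lfloor qp(u)\rfloor+1$. Then $a>0$ and $a\ge e^{-\delta}p$.
- If $\alpha<0$, take $a(u)\propto\lfloor qp(u)\rfloor$. Then $a\le e^\delta p$.

The rounded distributions form a finite set $\mathcal N$.

In the sum $\sum(p^*)^\alpha p_\pi^{1-\alpha}$, the policy enters through $T$ factors $\pi_t^{1-\alpha}$. For $0<\alpha<1$ the sum is to be maximised, and rounding multiplies it by at least $e^{-(1-\alpha)\delta T}$. For the other orders it is to be minimised, and rounding multiplies it by at most $e^{|1-\alpha|\delta T}$. Restricting policies to values in $\mathcal N$ therefore increases $\mathcal R_\alpha$ by at most $\delta/|\alpha|$.

Now take $a\in\mathcal N$ as the control and $(u,y)$ as the observation of the matrix system
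$$
M_{a,(u,y)}(x,x')=a(u)^{1-\alpha}\rho(u)^\alpha\,\tau(x',y|x,u)\,e^{-\alpha c(x,u)}.
$$
Its deterministic policies are exactly the restricted policies, and its $Z_T$ is the sum above. Proposition 1 applies when $0<\alpha<1$, and Proposition 4 applies otherwise. Both return deterministic finite-memory policies of the matrix system, which proves the positive statement.

For $\alpha=0$, take $\rho$ uniform and multiply the costs by $\beta>0$. The objective is $\beta\,\mathbb E[\underline c_T]$ plus the expected sum of the relative entropies of the $\pi_t$ from $\rho$. Each of these lies in $[0,\log m]$, so
$$
\beta\Lambda_0\le\mathcal R_0\le\beta\Lambda_0+\log m .
$$
For $\beta>7(1+\log m)$, an approximation of $\mathcal R_0$ to within $1$ would give $\Lambda_0$ to within $1/7$. This contradicts Section 2.3. ∎

## Appendix H. Proof of Proposition 7

Let $\sigma>0$. Restrict the maximum defining $G_L$ to block policies in which each agent uses only its own observations. After any history, a deterministic team policy continues as such a block policy. The upper estimate of Appendix A therefore remains valid. So does the lower estimate, whose policy needs only a clock and local observations. There are finitely many block policies, so $G_L$ is computable.

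For $\sigma=0$, the problem is already unsolvable with one agent.

For $\sigma<0$ we use a standard device from distributed synthesis, going back to [26]. Two agents have a finite set of Wang tiles as their controls. The system secretly chooses one of three tests and a pair $(i,j)\in\mathbb N^2$, every choice having positive probability. It shows the word $a^ib^j\#$ to the first agent and the word $a^{i'}b^{j'}\#$ to the second, where
$$
(i',j')=(i,j),\quad(i+1,j)\quad\text{or}\quad(i,j+1)
$$
according to the test. Finitely many states suffice, because the words can be generated letter by letter and the second is the first with at most one letter inserted.

The system records the tile that each agent plays on seeing $\#$. According to the test, it checks that the tiles are equal, match horizontally, or match vertically. A failed check leads to an absorbing state of cost $1$. All other costs are zero.

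A deterministic team policy passes every test exactly when both agents follow the same tiling of the quadrant. As in Appendix F, $\Lambda_\sigma^{\rm team}$ is $0$ if such a tiling exists and $1$ otherwise. By compactness, the quadrant can be tiled if and only if the plane can, and the latter question is undecidable [27]. ∎
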